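# Entropy as a Threshold: How Many Workers the Performance Constraint Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Inferring true answers from unreliable workers is a basic task in crowdsourcing. When each worker's accuracy is known, it can be imposed as a global constraint on the answers. Li, Kawase, Baba and Kashima showed that $N>M\ln M$ workers then determine the answers to $M$ binary questions. In this paper, we find the sharp threshold, for workers of unequal accuracy and any fixed number of choices. Let $H$ be the entropy of one true answer given the responses to that question. The solution becomes unique at $N\ln N=2MH$, provided that the accuracies stay away from 0 and 1, or that $N$ exceeds every power of $\ln M$. Below the threshold, we determine the logarithm of the number of solutions to first order. For accuracies bounded away from 0, 1 and chance level, the number of workers needed is concentrated on two consecutive integers. We also show that the convex relaxation of the constraint becomes exact when $N$ is of order $MH$.

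## 1 Introduction

A requester who collects answers from a crowd often knows how accurate each worker is. This knowledge is usually turned into voting weights, so that every question is decided separately. Li et al. (2020) proposed the *performance constraint* instead, which looks for answers under which every worker has exactly the prescribed accuracy. Their main theorem says that $N>M\ln M$ random workers determine the answers to $M$ binary questions with high probability.

A small example shows how the constraint can fail. Suppose that the true answers are AAAA, and that two workers of accuracy $3/4$ respond AAAB and AABA. The wrong answers AABB give both workers the same accuracy. A third worker who responds ABAA removes this ambiguity.

Each new worker helps in two ways: the responses are evidence about individual questions, and the accuracy supplies one more equation. The theory of weighted voting describes the first effect [Gao *et al.*, 2016]. The theory of coin weighing describes the second, when the responses are unrelated to the truth [Erdős and Rényi, 1963]. In a crowd, the coefficients of the equations are themselves the evidence, so neither theory gives the threshold.

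In this paper, we show how the two effects combine. Voting leaves $MH$ nats of uncertainty, each accuracy removes $\frac12\ln N$ nats, and the solution becomes unique when the two amounts balance:
$$N\ln N=2MH.$$
The main step of the proof weights each candidate solution by its posterior probability. We show that the equations remain hard to satisfy under this weighting, one worker at a time. We also analyze the convex relaxation of Li et al. (2020). Its threshold is of order $MH$, so relaxing the constraint loses the factor $\ln N$.

## 2 Problem Setting

There are $M$ questions with $K\ge2$ choices each, and the ground truth is $g^*\in[K]^M$. Worker $i\in[N]$ has performance $p_i=m_i/M$. The response $r_i\in[K]^M$ is uniform among the vectors that agree with $g^*$ in exactly $m_i$ positions, independently of the other workers. For $K=2$ this is the model of Li et al. (2020, Theorem 1). By relabeling the choices, we may take $g^*=(1,\dots,1)$ or take $g^*$ uniformly random, as convenient.

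Let $s_i(g)=\sum_j I(r_{ij}=g_j)$, where $I$ is the indicator function. The performance constraint is
$$s(g)=m,\qquad g\in[K]^M, \tag{1}$$
and $X\ge1$ denotes its number of solutions. When $K=2$, we assume that some $p_i\neq1/2$, since otherwise the complement of $g^*$ is a solution.

We fix $K$ and let $M\to\infty$. Both $N$ and the $p_i$ may depend on $M$. We consider two conditions:

- **(A)** All $p_i$ lie in $[\delta,1-\delta]$ for a fixed $\delta>0$, and $N$ is arbitrary.
- **(B)** $\ln N/\ln\ln M\to\infty$, and the $p_i\in[0,1]$ are arbitrary.

Positive constants $c,C$ depend only on $K$ and $\delta$, and may change from line to line. We write $\asymp$ for equality up to such constants, and "w.h.p." for "with probability tending to one."

## 3 Threshold of the Performance Constraint

### 3.1 Uncertainty Left by Voting

Put $q_i=(1-p_i)/(K-1)$. Let $\theta_i(a\mid k)$ equal $p_i$ if $a=k$ and $q_i$ otherwise. The responses $r_{\cdot j}$ to one question have law $\prod_i\theta_i(\cdot\mid g_j^*)$, although different questions are dependent. Define
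$$\pi_j(k)=\frac{\prod_i\theta_i(r_{ij}\mid k)}{\sum_l\prod_i\theta_i(r_{ij}\mid l)},\qquad H=E[-\ln\pi_j(g_j^*)].$$
Thus $H\le\ln K$ is the conditional entropy of a uniform true answer given $r_{\cdot j}$. It depends only on $K$ and $p_1,\dots,p_N$.

Weighted majority voting (WMV) maximizes $\pi_j$ and breaks ties uniformly. Let $P_e$ be its error probability on one question, and set
$$D=-\sum_i\ln\bigl(1-(\sqrt{p_i}-\sqrt{q_i})^2\bigr).$$
Under (A), Claim 3 in the appendix gives
$$H\asymp P_e\asymp e^{-D}/\sqrt{1+D}. \tag{2}$$

### 3.2 Theoretical Analysis

**Theorem 1.** *Assume (A) or (B), and fix $\varepsilon>0$.*

*(i) If $N\ln N\ge(2+\varepsilon)MH$, then w.h.p. the ground truth is the only solution of (1).*

*(ii) If $N\ln N\le(2-\varepsilon)MH$, then w.h.p.*
$$\ln X=(1+o(1))\bigl(MH-\tfrac12N\ln N\bigr)\to\infty .$$

A uniformly random $g^*$ is uniform on the solutions given the data. Hence, in case (ii), every method recovers it with probability $o(1)$.

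*Proof.* We use Claims 1–3 of the appendix and pass to subsequences when distinguishing cases. Define
$$\lambda_{jk}=\frac{\pi_j(k)}{\pi_j(g_j^*)},\qquad y_j=\sum_{k\ne g_j^*}\lambda_{jk},\qquad L(z)=\sum_j\ln(1+zy_j),\qquad L=L(1).$$
Direct calculation gives
$$EL=MH,\qquad Ey_j\le K-1,\qquad E\sqrt{y_j}\le(K-1)e^{-D}. \tag{3}$$
The product $\prod_{i,j}\theta_i(r_{ij}\mid g_j)$ depends on $g$ only through $s(g)$. Writing $\pi=\bigotimes_j\pi_j$, we therefore have
$$\prod_j\lambda_{jg_j}=1\ \text{ for every solution }g,\qquad X=e^{L}\,\pi\{g:s(g)=m\}. \tag{4}$$

**Step 1: Concentration of $L$.** Let $S=\max\{MH,N\ln N\}$. Then $\ln M=o(S)$. This is immediate under (B). Under (A), every $\pi_j(k)$ is at least $e^{-CN}$, so $H\ge e^{-CN}$, and either $N\ge(\ln M)/(2C)$ or $MH\ge\sqrt M$.

The variable $Y=\ln(1+y_1)$ has $EY=H$ and $Ee^Y\le K$. Splitting at $Y=2\ln M$ gives
$$EY^2\le2H\ln M+K(2\ln M)^2M^{-2}.$$
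By Claim 1, $\operatorname{Var}L\le4MH\ln M+o(1)=o(S^2)$. Thus w.h.p.
$$L=MH+o(S). \tag{5}$$

**Step 2: A weighted count of solutions.** Call a worker *regular* if $p_i\in[\delta,1-\delta]$, taking $\delta=1/(2K)$ under (B). Let $n$ be the number of regular workers.

Call a law on the responses with $m_i$ correct answers *$\Lambda$-tilted* if it is proportional to $\prod_jh_j(r_{ij})$, where $h_j>0$ and $\max h_j\le\Lambda\min h_j$. Independence of the workers gives the following observation.

> **(T)** Let $F=\prod_jf_j(r_{\cdot j})\ge0$ with $EF>0$. Suppose that changing the answer of a regular worker changes $f_j$ by a factor of at most $\Lambda$. Under the law with density $F/EF$, the response of a regular worker, given all other responses, is $\Lambda$-tilted.

For $0<z\le1$ and $g\in[K]^M$, set
$$F_g=\prod_j\frac{z^{I(g_j\ne g_j^*)}\lambda_{jg_j}}{1+zy_j}.$$
Then $\sum_gF_g=1$. Changing a regular worker's answer changes each $\lambda_{jk}$ by a bounded factor. So (T) applies to $F_g$, with $\Lambda$ independent of $g$ and $z$.

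Suppose $g$ differs from $g^*$ in $t$ positions. Put $u_t=t$ if $K\ge3$, and $u_t=\min\{t,M-t\}$ if $K=2$. If $u_t\ge1$, Claim 2 bounds the probability of $s_i(g)=m_i$ under any $\Lambda$-tilted law by
$$\rho_t=\min\{1-c,\ C/\sqrt{u_t}\}.$$
Applying this to the regular workers in turn gives $E[F_g\,I(s(g)=m)]\le\rho_t^{\,n}EF_g$. By (4), $F_g=z^te^{-L(z)}$ whenever $g$ is a solution. Summing over $g$, the number $X_t$ of solutions at distance $t$ from $g^*$ satisfies
$$E\bigl[X_t\,z^te^{-L(z)}\bigr]\le\rho_t^{\,n}. \tag{6}$$
For $K=2$, the excluded distance $t=M$ has $X_M=0$, because some $p_i\neq1/2$.

**Step 3: The upper bound.** Suppose that $MH\le N\ln^2N$, so that $N\to\infty$ by Step 1. Fix $\eta\in(0,1/2)$. We prove that w.h.p.
$$X-1\le\exp\bigl(MH-\tfrac12N\ln N+2\eta S\bigr). \tag{7}$$

Under (B), every irregular worker contributes at least $c$ to $D$. If there are more than $\ln^2M$ such workers, then (3) shows that w.h.p. all $y_j<1$, and (4) gives $X=1$. We may therefore assume $n=(1-o(1))N$ under either condition. Let $t_0=N^{1-\eta}$.

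*Distances $1\le t\le t_0$.* Choose $z=1/(KM)$ under (B), and $z=N^{-4}$ under (A). In both cases $\ln(1/z)\le N^{o(1)}$, and $EL(z)\le1$ for large $M$. Under (B), the latter follows from $Ey_j\le K-1$. Under (A), we use $\ln(1+x)\le\sqrt x$, (2), (3) and $D\le CN$ to get
$$EL(z)\le C\sqrt z\,MH\sqrt N=o(1).$$
By (6), a solution in this range exists with probability at most
$$P\bigl(L(z)>\sqrt N\bigr)+t_0z^{-t_0}e^{\sqrt N}(1-c)^n=o(1).$$

*Distances with $K=2$ and $1\le M-t<t_0$.* If $M\le N^3$, there are at most $(M+1)^{t_0}=e^{o(N)}$ such candidates. By Claim 2, each is a solution with probability at most $(1-c)^n$, so w.h.p. none is.

If $M>N^3$, such a solution would force $|2m_i-M|\le t_0$, and hence $|p_i-1/2|\le N^{-2}$, for every $i$. Then $\lambda_{jk}=1+O(1/N)$ and $H\to\ln2$. This contradicts $MH\le N\ln^2N$.

*All other distances.* Here $u_t\ge t_0$. Summing (6) with $z=1$ over these distances gives
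$$E\Bigl[e^{-L}\sum_tX_t\Bigr]\le M(C/\sqrt{t_0})^n=\exp\Bigl(-\frac{1-\eta}2N\ln N+o(S)\Bigr).$$
Markov's inequality and (5) now prove (7).

In case (i), the right side of (7) tends to zero for small $\eta$. This proves (i).

In case (ii), $S=MH$, and w.h.p.
$$\ln X\le MH-\tfrac12N\ln N+o(MH). \tag{8}$$
This follows from (7) if $MH\le N\ln^2N$. Otherwise $N\ln N=o(MH)$, and it follows from $X\le e^L$ and (5).

**Step 4: The lower bound in case (ii).** Draw $g$ from $\pi$. For a fixed worker $i$, write
$$s_i(g)-m_i=\sum_j\xi_j,\qquad \xi_j=I(r_{ij}=g_j)-I(r_{ij}=g_j^*).$$
For uniform $g^*$, the variables $g_j$ and $g_j^*$ have the same law given $r_{\cdot j}$. Hence $E\xi_j=0$, and by symmetry this also holds for fixed $g^*$. Moreover, $E\xi_j^2\le E[1-\pi_j(g_j^*)]\le H$.

For fixed $g^*$, the $\xi_j$ are independent given $r$. Applying Claim 1 to their conditional means gives
$$E(s_i(g)-m_i)^2\le3MH. \tag{9}$$
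Put $\omega=\ln(MH)\to\infty$ and $R=\omega N\sqrt{MH}$. Let $\mathcal G$ be the set of response arrays for which $\pi\{\|s(g)-m\|_1\le R\}\ge1/2$. By (9) and Markov's inequality, $P(r\notin\mathcal G)\le2\sqrt3/\omega$.

Let $V$ be the number of points of $\mathbb Z^N$ with $\ell_1$-norm at most $R$. Then $V\le(2e(1+R/N))^N$. Since $MH/N\to\infty$ and $N\ln N\le2MH$,
$$\ln V\le\bigl(\tfrac12+o(1)\bigr)N\ln(MH)=\tfrac12N\ln N+o(MH). \tag{10}$$

Now take $g^*$ uniform. Let $Q$ be the law under which, given $g^*$, all $r_{ij}$ are independent with laws $\theta_i(\cdot\mid g_j^*)$. Under $Q$, the posterior of $g^*$ is $\pi$. Our model is $Q$ conditioned on $s(g^*)=m$, so
$$P(r)=\frac{Q(r)\,\pi\{s(g)=m\}}{Q(s(g^*)=m)}.$$
Under $Q$, the scores $s_i(g^*)$ are independent binomial variables with modes $m_i$. Consequently,
$$Q(\mathcal G)\le2Q(\|s(g^*)-m\|_1\le R)\le2V\,Q(s(g^*)=m).$$
The last two displays imply
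$$P\Bigl(r\in\mathcal G,\ \pi\{s(g)=m\}\le\frac1{\omega V}\Bigr)\le\frac2\omega .$$
By (4), w.h.p. $\ln X\ge L-\ln V-\ln\omega$. Together with (5) and (10), this matches (8). Since $MH-\frac12N\ln N\ge\varepsilon MH/2$, part (ii) follows. □

## 4 Threshold of the Relaxation

The distance-based relaxation of Li et al. (2020) replaces each answer by a probability vector $\hat g_j$. It minimizes
$$\sum_id\Bigl(\frac1M\sum_j\hat g_j(r_{ij}),\ p_i\Bigr),$$
where $d$ is the squared distance or the KL divergence. With exact performance values, the minimizers are the fractional solutions of (1). We call the relaxation *exact* if $g^*$ is its only minimizer. Linear programming then finds $g^*$ in polynomial time.

**Theorem 2.** *Assume (A). There are constants $c_0,C_0>0$ with the following properties.*

*(i) If $N\ge C_0MH$ and some $p_i\ne1/K$, then w.h.p. the relaxation is exact.*

*(ii) If $N\le c_0MH$, then w.h.p. it is not exact.*

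*Proof.* Take $g^*=(1,\dots,1)$. For $\nu=(j,k)$ with $k\ne1$, let $b_{i\nu}=I(r_{ij}=1)-I(r_{ij}=k)$. Setting $x_\nu=\hat g_j(k)$ and rescaling shows that the relaxation is exact if and only if
$$bx=0,\qquad x\ge0,\qquad x\ne0 \tag{11}$$
has no solution. Put $w_i=\ln(p_i/q_i)$ and $\ell_\nu=-\ln\lambda_\nu=\sum_iw_ib_{i\nu}$. Since $H\ge e^{-CN}$, we have $N\to\infty$ in (i) and $MH\to\infty$ in (ii).

**Part (i), when $N\ge C_1M$ for a large constant $C_1$.** We refine the rank argument of Li et al. (2020). For any fixed nonconstant $x$, we have $P((bx)_i\ne0)\ge c$. To see this, pair responses as follows.

- If $x_{jk}\ne x_{jk'}$, replace answer $k$ to question $j$ by $k'$.
- Otherwise $x_{jk}=x_j$ for all $j,k$, and some $x_j\ne x_{j'}$. Exchange the answers to $j$ and $j'$ when exactly one is correct.

In either case, paired responses are equally likely and give different values of $(bx)_i$. The paired responses have total probability at least $c$.

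Thus each new row reduces the dimension of the kernel with probability at least $c$, until the kernel contains only constant vectors. W.h.p. this takes at most $C_1M$ rows. Finally, $(b\mathbf 1)_i=Km_i-M$ is nonzero for some $i$, so the kernel is trivial.

**Part (i), when $N<C_1M$.** Fix a small constant $\gamma\in(0,1)$, and put
$$G=\sum_\nu(1-\ell_\nu)_+^2,\qquad L'=\sum_\nu\ln(1+\lambda_\nu).$$
Each summand, and its square, is at most $Ce^{-\ell_\nu/2-|\ell_\nu|/4}$. By Claims 1 and 3, both sums have mean and variance at most $CMH$. If $C_0$ is large in terms of $\gamma$, then w.h.p.
$$G\le\gamma^2N/36,\qquad L'\le\gamma N. \tag{12}$$

Suppose that (12) holds and $x$ solves (11). Scale $x$ so that $\sum_\nu(1+(\ell_\nu)_+)x_\nu=\gamma N$. We have $\sum_\nu\ell_\nu x_\nu=0$ and $1+\ell_+\le2\ell+2(1-\ell)_+$. Hence $\gamma N\le2\sqrt G\|x\|_2$, which gives $\|x\|_2\ge3\sqrt N$.

Round the coordinates of $x$ independently and without bias to adjacent integers, obtaining $v$. Since $\operatorname{Var}v_\nu\le x_\nu$, we have $E\|v-x\|_2^2\le\gamma N$ and $E\|bv\|_2^2\le\gamma N^2$. Three applications of Markov's inequality give a nonnegative integer vector $v$ with
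$$\sum_\nu(1+(\ell_\nu)_+)v_\nu\le4\gamma N,\qquad\|v\|_2\ge\sqrt N,\qquad\|bv\|_2^2\le4\gamma N^2. \tag{13}$$

To exclude such vectors, use the weights
$$F_v=\prod_\nu\frac{(\lambda_\nu2^{-v_\nu})^{I(v_\nu>0)}}{1+\lambda_\nu}.$$
They sum to one over nonnegative integer vectors, and (12) and (13) imply $F_v\ge e^{-5\gamma N}$. Observation (T) applies with $\Lambda$ independent of $v$ and $\gamma$.

Fix $v$ with $\|v\|_1\le4\gamma N$ and $\|v\|_2\ge\sqrt N$. If $4\gamma C_1\le\delta/2$, Claim 4 applies. Under the density $F_v/EF_v$, the number of workers with $|(bv)_i|\ge c_1\sqrt N$ therefore stochastically dominates $\operatorname{Bin}(N,c_1)$.

If $8\gamma\le c_1^3$, the last inequality of (13) allows at most $c_1N/2$ such workers. By Chernoff's bound, this has tilted probability at most $e^{-c_1N/8}$. Summing over $v$, the probability that (12) holds and some $v$ satisfies (13) is at most $e^{5\gamma N-c_1N/8}$. This tends to zero for $\gamma<c_1/40$.

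**Part (ii).** By Gordan's theorem of the alternative, if (11) has no solution, then some real voting weights strictly prefer the true answer on every question. Let $\mathcal E$ be the event that such weights exist for the first $\lfloor M/2\rfloor$ questions.

Take $g^*$ uniform and $Q$ as in Step 4. On these questions, the density of $P$ with respect to $Q$ is at most
$$\prod_i\frac{\max_aP(\operatorname{Bin}(\lceil M/2\rceil,p_i)=a)}{P(\operatorname{Bin}(M,p_i)=m_i)}\le C^N.$$

Let $\zeta_j=1-\max_k\pi_j(k)$, so that $E\zeta_j=P_e$. The entropy of $\pi_j$ is at least $\zeta_j\ln(1/\zeta_j)$. By (2), for a small constant $a>0$,
$$E[\zeta_jI(\zeta_j\le a)]\le H/\ln(1/a)\le P_e/2.$$
Hence $Q(\zeta_j>a)\ge cH$. Except with $Q$-probability $e^{-cMH}$, at least $n_0=\lfloor c_2MH\rfloor$ questions in the first half have $\zeta_j>a$, where $c_2>0$ is a constant.

Condition on $r$ and select $n_0$ such questions. Comparisons between choices define at most $K^2n_0$ hyperplanes in the space of weights. For small $c_0$ we have $N\le K^2n_0$, so these hyperplanes form at most $(eK^2n_0/N)^N$ open cells. This bounds the number of answer vectors that a strict weighted vote can produce on the selected questions. Each has posterior probability at most $(1-a)^{n_0}$. Thus
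$$P(\mathcal E)\le C^N\Bigl[(eK^2n_0/N)^N(1-a)^{n_0}+e^{-cMH}\Bigr]=o(1)$$
for sufficiently small $c_0$. □

## 5 Consequences

### 5.1 How Many Workers Always Suffice?

**Corollary 1.** *For arbitrary performance values, $N\ge(2+\varepsilon)M\ln K/\ln M$ workers determine the ground truth w.h.p. The constant 2 cannot be lowered.*

*Proof.* Condition (B) holds and $H\le\ln K$, so Theorem 1(i) applies. If every $m_i=\lfloor M/K\rfloor+1$ and $N=o(M)$, then $\lambda_{jk}=1+o(1)$ and $H\to\ln K$. Theorem 1(ii) then gives sharpness. □

Even this worst case improves on $M\ln M$ by a factor of order $\ln^2M$.

### 5.2 How Much Does the Constraint Save over Voting?

**Corollary 2.** *Let $K=2$ and $p_i=\frac12+(1+o(1))M^{-\alpha}$ uniformly in $i$, where $0<\alpha<1/2$. Let $N\sim\kappa M^{2\alpha}\ln M$ with $\kappa>0$. If $\kappa>\frac12-\alpha$, then w.h.p. the solution is unique and the relaxation is exact. If $\kappa<\frac12-\alpha$, then w.h.p. the solution is not unique.*

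*Proof.* Here $D\sim2\kappa\ln M$. Thus (2) gives $MH=M^{1-2\kappa+o(1)}$, while $N=M^{2\alpha+o(1)}$. Apply Theorems 1 and 2. □

WMV makes $M^{1-2\kappa+o(1)}$ errors in expectation. By Claim 1, its threshold for exact recovery is $\kappa=1/2$. The constraint therefore needs only a fraction $1-2\alpha$ of the workers that voting needs, and it achieves this in polynomial time.

### 5.3 How Predictable Is the Required Crowd Size?

Suppose that workers arrive one by one, and let $\tau$ be the first crowd size at which (1) has a unique solution. Write $H_N$ and $D_N$ for the quantities of the first $N$ workers.

**Corollary 3.** *Assume (A) and $|p_i-1/K|\ge\delta$ for all $i$. There is a deterministic $N_0$ such that w.h.p. $\tau\in\{N_0,N_0+1\}$, and*
$$D_{N_0}=\ln M-\tfrac32\ln\ln M-\ln\ln\ln M+O(1).$$

*Proof.* The difference $H_N-H_{N+1}$ is the conditional mutual information between a true answer and the new response. Pinsker's inequality gives
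$$H_N-H_{N+1}\ge2(p_{N+1}-q_{N+1})^2\,E\sum_k\pi_j(k)(1-\pi_j(k))^2\ge\tfrac12\delta^2P_e,$$
where $\pi_j$ and $P_e$ refer to the first $N$ workers. By (2), $H_{N+1}\le(1-c_3)H_N$ for a constant $c_3>0$.

For $N\ge2$, let $\phi_N=2MH_N/(N\ln N)$, and let $N_0$ be the first index with $\phi_N\le1+c_3$. Then $\phi_{N_0-1}>1+c_3$ and $\phi_{N_0+1}\le1-c_3^2$. Adding workers preserves uniqueness, so Theorem 1 gives the first assertion.

The increments of $D_N$ are bounded, so (2) implies $\phi_{N_0}\asymp1$. Since $D_N\asymp N$, this means $Me^{-D_{N_0}}\asymp N_0^{3/2}\ln N_0$. Hence $N_0\asymp\ln M$, and taking logarithms finishes the proof. □

### 5.4 Can Both Conditions Be Dropped?

Theorem 1 is false without any condition. Let $K=2$, let $M$ be even, and take $N=\lfloor\frac12\log_2M\rfloor$. Give worker 1 a single error and all other workers performance $1/2$. Then $MH\sim\ln M=o(N\ln N)$.

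Condition on the question $j$ missed by worker 1 and on its responses. The remaining questions follow our model with $M-1$ questions. Each has the opposite pattern of correct and incorrect responses to $j$ with probability at least $2^{-(N-1)}$. By Claim 1, w.h.p. such a question $j'$ exists. Flipping the answers to $j$ and $j'$ gives a second solution.

## 6 Related Work

The closest work is that of Li et al. (2020), from which the constraint, its relaxation and the binary model are taken. We are not aware of a later improvement of their bound for this model. Whitehill (2019) studied the related question of which labelings are consistent with a classifier's AUC.

When the responses are chosen without reference to the truth, (1) is the coin-weighing or static Mastermind problem [Erdős and Rényi, 1963; Chvátal, 1983]. Jiang and Polyanskii (2019) showed that optimally designed queries number $(2+o(1))M\ln K/\ln M$. For $K=2$, the same count is known for uniformly random queries and a fixed secret (see Doerr et al. (2011)). El Alaoui et al. (2016) and Scarlett and Cevher (2017) found the sharp threshold for pooled data, again with queries independent of the truth. The constant in Corollary 1 is thus the classical one, and it corresponds to the endpoint $H=\ln K$ of Theorem 1. Step 4 adapts the counting of typical outcomes used in this literature.

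Conditional entropy also governs compression with side information [Slepian and Wolf, 1973], including compression by subset sums [Merhav, 2011]. There the code is independent of the source, whereas here the side information defines the code. Identity (4) is an instance of counting integer points through a product measure that is constant on them [Barvinok and Hartigan, 2010].

For voting, Gao et al. (2016) identified $D$ as the optimal error exponent. Estimate (2) follows from the standard tilting method of Bahadur and Ranga Rao (1960).

Theorem 2 is related to linear separability of random data, studied for independent samples by Cover (1965), Candès and Sur (2020) and Chardon et al. (2024). Part (ii) uses Cover's cell-counting idea. Part (i) uses random rounding, as in work on smallest singular values [Livshyts, 2021].

## 7 Conclusion

We showed that the performance constraint has a sharp threshold at $N\ln N=2MH$ under (A) or (B). Under (A), its relaxation has a threshold of order $MH$. The analysis assumes exact performance values and, for $K\ge3$, uniformly chosen wrong answers. It remains open whether an efficient method succeeds throughout the range between the two thresholds.

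## A Proofs

Throughout this appendix, $g^*=(1,\dots,1)$. Constants in Claims 2 and 4 may also depend on $\Lambda$.

**Claim 1.** *For $M\ge2$ and any real function $f$, we have $\operatorname{Var}\sum_jf(r_{\cdot j})\le2M\operatorname{Var}f(r_{\cdot1})$.*

*Proof.* For one worker, consider the operator $h\mapsto E[h(r_{i2})\mid r_{i1}]$ on $L^2(\theta_i(\cdot\mid1))$. It is self-adjoint by exchangeability. It fixes constants, multiplies $I(a=1)-p_i$ by $-1/(M-1)$, and annihilates their orthogonal complement.

The operator for a whole column is the tensor product of these operators. On functions of mean zero, its eigenvalues are $0$ or $(-1/(M-1))^d$ with $d\ge1$, so they are at most $(M-1)^{-2}$. The covariance between two columns is therefore at most $(M-1)^{-2}\operatorname{Var}f(r_{\cdot1})$. Summing the covariances proves the claim. □

**Claim 2.** *Let a regular worker's response be $\Lambda$-tilted, and let $g$ be at distance $t$ from $g^*$, with $u_t\ge1$. Then $P(s_i(g)=m_i)\le\min\{1-c,C/\sqrt{u_t}\}$.*

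*Proof.* We use two standard facts about a sum of $d\ge1$ independent Bernoulli variables. First, if the parameters lie in $[c,1-c]$, every atom has probability at most $\min\{1-c,C/\sqrt d\}$. Second, if the mean is an integer, then it is a mode [Darroch, 1964]. By Chebyshev's inequality, its probability is then at least $c/\sqrt d$.

Let $T=\{j:g_j\ne1\}$. Let $U$ count the worker's correct answers in $T$, and let $Y$ count the agreements with $g$ in $T$. The event in question is $Y=U$.

If $K\ge3$, condition on the set of correct answers. Then $Y$ is a sum of $t-U$ independent Bernoulli variables with parameters in $[c,1-c]$. The equality $Y=U$ requires $t-U\ge t/2$, so the first fact proves the claim.

If $K=2$, the event is $\mathcal E=\{U=t/2\}$. The indicators of correctness are independent Bernoulli variables conditioned on having sum $m_i$. Multiplying all their odds by a common factor does not change this conditional law, so we may assume that the unconditioned sum has mean $m_i$. The odds differ by factors of at most $\Lambda^2$, and the average parameter is $p_i$. Hence all parameters lie in $[c,1-c]$. Applying the first fact inside and outside $T$, and the second to the total, gives
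$$P(\mathcal E)\le\frac{Ct^{-1/2}(M-t)^{-1/2}}{cM^{-1/2}}\le\frac C{\sqrt{u_t}}.$$

For the other bound, fix $j'\notin T$. On $\mathcal E$, exactly half of the $j\in T$ have $r_{ij}\ne r_{ij'}$. Thus some fixed $j\in T$ satisfies $P(\mathcal E,\ r_{ij}\ne r_{ij'})\ge P(\mathcal E)/2$. Exchanging these two answers maps this event injectively into $\mathcal E^c$, and changes probabilities by a factor of at most $\Lambda^2$. Therefore $1-P(\mathcal E)\ge P(\mathcal E)/(2\Lambda^2)$. □

**Claim 3.** *Under (A), estimate (2) holds. Moreover, $\ell=-\ln\lambda_{jk}$ with $k\ne1$ satisfies $Ee^{-\ell/2-|\ell|/4}\le CH$.*

*Proof.* Write $\ell=\sum_iw_ib_i$, where $w_i=\ln(p_i/q_i)$ and $b_i=I(r_{ij}=1)-I(r_{ij}=k)$. Choose a constant $W\ge1$ bounding all $|w_i|$.

Let $\tilde P$ have density $e^{D-\ell/2}$. Under $\tilde P$, the $b_i$ are independent and symmetric, and each is nonzero with probability at least $c$. The variance of $\ell$ is therefore $\sigma^2\asymp\sum_iw_i^2\asymp D$. For $\sigma>0$, the Berry–Esseen inequality gives
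$$\sup_x|\tilde P(\ell\le x)-\Phi(x/\sigma)|\le W/\sigma,$$
where $\Phi$ is the standard normal distribution function. It follows that
$$\sup_x\tilde P(x\le\ell\le x+1)\le\frac C{1+\sigma},\qquad\tilde P(|\ell|\le20W)\ge\frac c{1+\sigma}.$$
For the second bound, use Chebyshev's inequality if $\sigma<10W$. Otherwise, apply Berry–Esseen to $[-10W,10W]$, whose Gaussian probability exceeds $4W/\sigma$.

Summing over unit intervals gives
$$Ee^{-\ell/2-|\ell|/4}=e^{-D}\tilde Ee^{-|\ell|/4}\le Ce^{-D}/(1+\sigma).$$
Since $\ln(1+e^{-x})\le Ce^{-x/2-|x|/4}$, we obtain
$$H\le(K-1)E\ln(1+e^{-\ell})\le Ce^{-D}/(1+\sigma).$$
Conversely, the entropy of $\pi_j$ is at least $1-\max_k\pi_j(k)$. By the symmetry of $\ell$ under $\tilde P$,
$$H\ge P_e\ge\tfrac12P(\ell\le0)\ge\tfrac14e^{-D-10W}\tilde P(|\ell|\le20W)\ge ce^{-D}/(1+\sigma).\qquad\square$$

**Claim 4.** *Let a regular worker's response be $\Lambda$-tilted. Let $v\ge0$ be a fixed vector whose support involves at most $\delta M/2$ questions. Then $P(|(bv)_i|\ge c_1\|v\|_2)\ge c_1$ for a constant $c_1>0$.*

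*Proof.* Let $J$ be the set of these questions, and put $\bar v_j=\sum_kv_{jk}$. Then $\sum_j\bar v_j^2\ge\|v\|_2^2$. Pair the questions of $J$ with questions outside $J$ by an independent uniform injection. Call a pair *mixed* if exactly one of its answers is correct.

Outside $J$ there are at least $\delta M/2$ correct answers and at least $\delta M/2$ incorrect ones. Each pair is therefore mixed with probability at least $\delta/2$. So, with probability at least $\delta/4$, the mixed pairs carry at least a fraction $\delta/4$ of $\sum_j\bar v_j^2$.

On this event, condition on the pairing, the unordered answers within each mixed pair, and all other answers. The orders within the mixed pairs are independent, and each order has probability at least $1/(1+\Lambda^2)$. Reversing the pair containing $j\in J$ changes $Z=(bv)_i$ by at least $\bar v_j$.

Thus, conditionally, $Z$ is a constant plus a sum of independent two-valued variables, with $EZ^2\ge c\|v\|_2^2$ and $EZ^4\le C(EZ^2)^2$. The Paley–Zygmund inequality applied to $Z^2$ completes the proof. □
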